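# WORST-CASE ERROR OF MARKOV-CHAIN COMPOUND DECISION PROCEDURES WITH NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to use context in pattern classification is to form a Markov chain of order $r$ from the $(r+1)$-gram frequencies of a language, and to apply the compound Bayes procedure for that chain. The worst-case error of this procedure is determined when the frequencies are exact but the language is only known to be stationary. The $a$ classes have known normal densities with a common spherical covariance. The two closest means are $m$ standard deviations apart, $m\to\infty$, and the worst language may depend on $m$.

A rule that ignores context has error probability at most $\exp(-m^2/8+o(m^2))$. For fixed $r\ge1$, the non-sequential procedure has $r/(2(r+1)^2)$ in place of $1/8$, so it can be exponentially worse already with trigrams. The sequential procedure keeps $1/8$ exactly when $r\le4$, or $r\le5$ for two classes. The exponent is found for every fixed look-ahead and every fixed weight in $(0,1]$ on the chain. When the order is unrestricted, the worst-case error of the unweighted sequential and non-sequential procedures is $(2\log a+o(1))/m^2$.

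## Section I

## INTRODUCTION

### 1.1 CONTEXT FROM A TABLE OF FREQUENCIES

Abend [1] proposed describing a language by the Markov chain formed from its trigram frequencies. He showed that feeding back the previous decision can be worse than ignoring context. As the remedy he derived the sequential compound Bayes procedure, and he noted that non-sequential rules do better still.

These conclusions hold when the states of nature really form the chain. A language has other dependences, which its table does not record. We ask how far the conclusions extend when the table is exactly right and nothing else is assumed. The answer is that the Bayes procedures can also be much worse than ignoring context, and that the order and the look-ahead determine precisely how much.

### 1.2 THE DECISION PROBLEM

Let $\Omega=\{0,\dots,a-1\}$, $a\ge2$. A *language* is a stationary law $G$ for a sequence $(\theta_j)_{j\in\mathbb Z}$ in $\Omega$. We observe
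$$x_j=\mu_{\theta_j}+\sigma z_j,\qquad j=1,\dots,N,$$
where the $z_j$ are independent standard normal vectors, independent of $\theta$. The means $\mu_i$ are distinct and fixed, and $\sigma\to0$. Put $m_{ii'}=|\mu_i-\mu_{i'}|/\sigma$. Label the classes so that the least of these distances is $m=m_{01}$, and write the greatest as $\Delta m$.

Let $p_i$ be the density of class $i$. Given $\theta$, for $i\ne\theta_j$,
$$\Lambda_j(i)=\log\frac{p_{\theta_j}(x_j)}{p_i(x_j)}$$
is normal with mean $m_{\theta_ji}^2/2$ and variance $m_{\theta_ji}^2$. Hence
$$\mathbb E\,e^{-s\Lambda_j(i)}\le e^{-s(1-s)m^2/2},\qquad 0\le s\le1. \tag{1}$$
The simple rule that chooses the nearest mean has error probability at most $(a-1)\Phi(-m/2)$ for every language. Its exponent is $m^2/8$.

A *window* is a word of $r+1$ consecutive letters. Let $Q$ be the chain of order $r$ with the same window probabilities as $G$. Thus $Q(i\mid v)=G(vi)/G(v)$, with shorter contexts $v$ at the first $r$ positions.

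To decide on $\theta_k$ with look-ahead $\ell\in\{0,1,\dots,\infty\}$, put $n=\min(k+\ell,N)$. Give each *path* $\omega\in\Omega^n$ the weight
$$W(\omega)=Q(\omega)^\beta\prod_{j=1}^n p_{\omega_j}(x_j),\qquad 0<\beta\le1. \tag{2}$$
The decision $\hat\theta_k$ is a value of $\omega_k$ with greatest total weight. For $\beta=1$, the cases $\ell=0$ and $\ell=\infty$ are the sequential and non-sequential compound Bayes procedures against $Q$. Taking $\beta<1$ discounts the chain. The worst-case error is
$$E(r,\ell,\beta)=\sup_G\ \limsup_{N\to\infty}\frac1N\sum_{k=1}^N\Pr\{\hat\theta_k\ne\theta_k\}.$$

### 1.3 EARLIER WORK

The sequential recursion was also given by Raviv [7]. The non-sequential procedure is computed by the forward–backward algorithm [2].

For discrete channels and sources that are not Markov, Moon and Weissman [5] proved, under a positivity condition, that hidden Markov filters of increasing order approach the optimum. Yan, Jeong, Sagan and Weissman [9] bounded the excess loss with look-ahead $\ell$ by a constant times $\sqrt{(\ell+1)\mathcal D}$. Here $\mathcal D$ is the divergence per observation between the true law and the model. At a fixed order $\mathcal D$ need not be small, so such bounds do not give the comparison with the simple rule that we seek. Rules that learn from the observations, such as that of [8], are outside our scope.

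Grünwald and Langford [4] showed, in a different setting, that Bayes classifiers can be inconsistent under a misspecified model. Three standard devices are used below: the division of a wrong path into error events, as in Forney [3]; the maximal ergodic inequality [6]; and the bound on the log-loss of a mixture by that of one of its terms. We know of no earlier determination of $E$.

### 1.4 SCOPE OF THIS WORK

Define
$$h(s)=\begin{cases}1/8,&0<s\le2,\\[2pt] \dfrac{s-1}{2s^2},&s\ge2,\end{cases}\qquad
\lambda=1+\max\{1,\min(\ell,r)\},\qquad
\rho=\begin{cases}r,&a\ge3,\\ r-1,&a=2.\end{cases}$$

**Theorem 1.** *Fix the means, $r\ge1$, $\ell$ and $\beta$. As $m\to\infty$,*
$$E(r,\ell,\beta)=e^{-(\kappa+o(1))m^2},\qquad \kappa=\min\Big\{h(\beta\lambda),\ \frac1{2\beta\rho}\Big\}, \tag{3}$$
*where $1/0=\infty$. The upper bound holds for each component error probability, uniformly in $G$, $N$ and $k$. The lower bound is attained with ergodic languages that depend on $m$.*

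Thus the procedure keeps the exponent of the simple rule exactly when $\beta\lambda\le2$ and $\beta\rho\le4$. For $\beta=1$ the values of $\kappa$ are as follows.

| Order $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Sequential, $a=2$ | 1/8 | 1/8 | 1/8 | 1/8 | 1/8 | 1/10 |
| Sequential, $a\ge3$ | 1/8 | 1/8 | 1/8 | 1/8 | 1/10 | 1/12 |
| Non-sequential | 1/8 | 1/9 | 3/32 | 2/25 | 5/72 | 3/49 |

If the order may grow with $m$, the exponential decay is lost altogether.

**Theorem 2.** *Fix the means, and let $\ell=0$ or $\ell=\infty$. As $m\to\infty$,*
$$\sup_{r\ge1}E(r,\ell,1)=\frac{2\log a+o(1)}{m^2}.$$
*The upper bound holds for the average error probability at every $N$. The languages used for the lower bound are stationary but not ergodic, and depend on $m$.*

Section II proves the upper bound in Theorem 1. Section III constructs the languages that attain it. Section IV proves Theorem 2. Throughout, $c$ and $C$ are positive constants that do not depend on $m$, $G$, $N$ or $k$.

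## Section II

## THE UPPER BOUND FOR A FIXED ORDER

In this section only, put $\rho=r$ also when $a=2$ and either $\ell\ge r$ or $r=1$. This does not change $\kappa$, because then $\lambda=r+1$ and $h(\beta\lambda)\le1/(2\beta\lambda)<1/(2\beta r)$.

### 2.1 HOW IMPROBABLE THE TRUE PATH CAN APPEAR

Let $\phi_j=G(\theta_{j-r},\dots,\theta_j)$ be the probability of the true window ending at $j$. The transition probability of the true path at $j$ is at least $\phi_j$, including when $j\le r$. Moreover $\mathbb E(1/\phi_j)\le a^{r+1}$.

Let $M\ge1$ be the supremum of the averages of $1/\phi_j$ over intervals containing $k$. The maximal ergodic inequality [6] states that a stationary nonnegative sequence $Y_j$ satisfies
$$\Pr\Big\{\sup_{i\ge1}\frac{Y_1+\dots+Y_i}{i}>u\Big\}\le \frac{\mathbb EY_1}{u}.$$
Applying it in both directions from $k$ gives
$$\Pr\{M>u\}\le 2a^{r+1}/u. \tag{4}$$

### 2.2 CORRECTING A CLUSTER OF ERRORS

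Put $n_d=\lambda+\rho(d-1)$.

**Lemma.** *Suppose $Q(\omega)>0$ and $\omega_k\ne\theta_k$. There is a set $D\ni k$ of positions where $\omega$ differs from $\theta$, with successive elements at most $r$ apart, having the following property. If $d=|D|$ and $\omega^*$ is obtained by correcting $\omega$ on $D$, then*
$$Q(\omega)\le C^dM^{n_d}Q(\omega^*). \tag{5}$$

*Proof when $\rho=r$.* Take the largest set $D$ of the stated form. Only the transitions ending in
$$I=[\min D,\ \min(\max D+r,n)]$$
are changed. The windows of $\omega^*$ ending in $I$ are those of $\theta$. Therefore
$$Q(\omega)/Q(\omega^*)\le\prod_{j\in I}\phi_j^{-1}\le M^{|I|},$$
by the inequality of the arithmetic and geometric means. Finally, $|I|\le r(d-1)+1+\min(\ell,r)\le n_d$.

*Proof when $a=2$, $r\ge2$ and $\ell<r$.* Consider successive disagreements at $j-r$ and $j$. Since $n<k+r$, we have $j\le k$. Write $v=(\theta_{j-r+1},\dots,\theta_j)$. Let $\bar\phi_j$ be the probability of the window that consists of $1-\theta_{j-r}$ followed by $v$. Because there are only two letters,
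$$G(v)=\phi_j+\bar\phi_j .$$
Call this gap *open* if $\bar\phi_j\ge\phi_j$, and *closed* otherwise.

Form $D$ as before, but do not extend it across an open gap. The changed transitions end in $I=[\min D,n]$. The windows of $\omega^*$ ending in $I$ are those of $\theta$, except possibly the first. The exception occurs when an open gap ends at $j=\min D$, and then the transition probability is at least $\bar\phi_j\ge\phi_j$. So each transition of $\omega^*$ at $j\in I$ still has probability at least $\phi_j$.

Suppose a closed gap within $D$ ends at $j<n$. The transitions of $\omega^*$ at $j$ and $j+1$ have a product of at least
$$\phi_j\cdot\frac{\phi_{j+1}}{G(v)}\ge\frac{\phi_{j+1}}2 .$$
We may therefore drop the factor $\phi_j$ at the price of a factor $2$. These pairs of transitions are disjoint, since $r\ge2$.

Let $I'$ be the set of indices that remain. Every gap in $D$ now contributes at most $r-1$ indices, except that a gap ending at $n$ may contribute $r$. In that case $n=\max D$. Hence
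$$|I'|\le(r-1)(d-1)+1+\max(\ell,1)=n_d .$$
It follows that
$$\frac{Q(\omega)}{Q(\omega^*)}\le2^d\prod_{j\in I'}\phi_j^{-1}\le2^d\Big(\frac{M|I|}{|I'|}\Big)^{|I'|}\le 2^de^{|I|}M^{n_d}.$$
Since $|I|\le rd+1$, this proves (5). ∎

### 2.3 THE ERROR PROBABILITY

The path $\omega$ is determined by $\omega^*$, the set $D$ and the letters $\omega_D$. There are at most $(2ra)^d$ pairs $(D,\omega_D)$ of size $d$. By (5), the fraction of the total weight carried by paths with $\omega_k\ne\theta_k$ is at most
$$\sum_{(D,\omega_D)}C^dM^{\beta n_d}\exp\Big(-\sum_{j\in D}\Lambda_j(\omega_j)\Big).$$
If the decision is wrong, this fraction is at least $1/2$. Some term is then at least $\frac12(4ra)^{-d}$, and for that term
$$\sum_{j\in D}\Lambda_j(\omega_j)\le\beta n_d\log M+Cd .$$

Condition on $\theta$, and write $M=e^{tm^2}$ and $y_d=\beta n_dt/d$. Chernoff's bound, using (1) with $s=(\frac12-y_d)_+$, gives
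$$\Pr\{\hat\theta_k\ne\theta_k\mid\theta\}\le\sum_{d\ge1}C^d\exp\Big(-\frac{dm^2}2\big(\tfrac12-y_d\big)_+^2\Big). \tag{6}$$

Differentiation shows that $h(s)=\min_{y\ge0}\{y/s+\frac12(\frac12-y)_+^2\}$. This gives the first inequality in
$$t+\frac d2\big(\tfrac12-y_d\big)_+^2\ \ge\ d\,h(\beta n_d)\ \ge\ \kappa . \tag{7}$$

The second inequality is immediate if $\beta n_d\le2$. Otherwise regard $d\ge1$ as real, and put $u=1/(\beta n_d)$ and $g=\beta(\rho-\lambda)$. Then
$$d\,h(\beta n_d)=\frac{(1+gu)(1-u)}{2\beta\rho},\qquad 0<u\le\min\Big\{\frac12,\frac1{\beta\lambda}\Big\}.$$
This function of $u$ is concave if $g\ge0$, and decreasing if $g<0$. Its infimum is therefore at an end of the interval. At $u=0$ the value is $1/(2\beta\rho)$. At the other end it is either $h(\beta\lambda)$ or at least $1/8$. This proves (7).

Fix $\eta>0$ and suppose $t\le\kappa-\eta$. Since $\beta\rho\kappa\le1/2$,
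$$\tfrac12-y_d\ge\beta\rho\eta-\lambda/d .$$
So there is a $d_0=d_0(\eta)$ such that, for large $m$, the terms of (6) with $d\ge d_0$ sum to at most $e^{-\kappa m^2}$. By (7), each remaining term is at most $C^dMe^{-\kappa m^2}$. By (4), $\mathbb E[M;\,M\le e^{\kappa m^2}]\le Cm^2$. Thus
$$\Pr\{\hat\theta_k\ne\theta_k\}\le Ce^{-(\kappa-\eta)m^2}+C_\eta m^2e^{-\kappa m^2}.$$
As $\eta$ is arbitrary, the upper bound in Theorem 1 follows.

## Section III

## LANGUAGES THAT ATTAIN THE BOUND

### 3.1 COMPARISON OF PATHS

Independent equiprobable letters $0$ and $1$ give error probability $\Phi(-m/2)$. This settles the case $\kappa=1/8$. Two further languages are needed, one for each term in (3).

In both we work on an interval of bounded length. The *cost* of a factor in (2) is its logarithm divided by $-m^2$, with densities measured relative to $p_{\theta_j}(x_j)$. Call the noise at $j$ *small* if $|z_j|\le\sqrt m$. This event has probability tending to one.

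With small noise, a wrong letter costs between $1/2$ and $\Delta^2/2$, and an exchange of $0$ and $1$ costs $1/2$. These values, and the transition costs below, are correct to within $o(1)$. Only boundedly many are added, so we omit the $o(1)$.

We use the following principle. Suppose every path with $\omega_k=\theta_k$ and positive weight can be altered, within the interval, to a path with a specified wrong letter at $k$. Suppose the alteration lowers the cost by at least a fixed $\delta>0$. Only boundedly many paths are altered to the same path. Hence the decision is wrong for all large $m$.

### 3.2 A PARITY RULE THAT FAILS IN BURSTS

Suppose $s=\beta\lambda>2$, so that $\lambda=1+\min(\ell,r)$. Put
$$t=\frac1s\Big(\frac12-\frac1s\Big),\qquad w=e^{-tm^2}.$$
Let $u_j$ be a stationary binary Markov chain with $\Pr(1\mid0)=w$ and $\Pr(0\mid1)=1/2$. Define a language on the letters $0,1$ by
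$$\theta_j\oplus\theta_{j-1}\oplus\dots\oplus\theta_{j-r}=u_j .$$

The last $r$ letters, together with $u_j$, form an irreducible Markov chain. In its stationary law the $r$ letters are uniform and independent of $u_j$, because each value of the next $u$ permutes the words of length $r$. Thus $G$ is an ergodic Markov chain of order $r+1$.

Under $Q$, however, the parity checks fail *independently*, each with probability $2w/(1+2w)$. A failed check costs $\beta t$, and a satisfied check costs nothing.

Fix a small $\delta>0$ and a large constant $T$, and let $T+r<k\le N-T$. Let $J=[k-T,k+T]\cap[1,n]$. Consider the event that

- $u_j=1$ for $k\le j\le k+r$, and $u_j=0$ for the other $j$ with $|j-k|\le T$;
- the noise is small on $J\setminus\{k\}$;
- $\Lambda_k(1-\theta_k)\le(st-\delta)m^2$.

Since $st=\frac12-\frac1s$, this event has probability at least $cw\,\Phi(-(1/s+\delta)m)$.

Let $\zeta$ be $\theta$ with its $k$th letter reversed. It satisfies every check lying in $J$. Given a path with $\omega_k=\theta_k$, take the largest set $D\subset J$, containing $k$ and with successive elements at most $r$ apart, on which $\omega$ differs from $\zeta$. Replace $\omega$ by $\zeta$ on $D$.

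The letter at $k$ adds at most $st-\delta$ to the cost. Each other letter of $D$ saves $1/2$. Every check that meets $D$ and lies in $J$ is now satisfied. There are three cases.

1. If $D=\{k\}$, then $\lambda$ failed checks are repaired, saving $st$. The net saving is at least $\delta$.
2. If $|D|\ge2$ and all checks meeting $D$ lie in $J$, the net saving is at least $\frac12-st+\delta>\delta$.
3. Otherwise $|D|\ge T/r$, and at most $2r$ checks can be spoiled. The net saving exceeds $\delta$ if $T$ is large.

The decision is therefore wrong on this event. Letting $\delta\to0$, we obtain the exponent
$$t+\frac1{2s^2}=h(s).$$

### 3.3 A RARE PERIODIC PASSAGE

It remains to treat $1/(2\beta\rho)<h(\beta\lambda)$. This forces $\rho\ge5$. It also forces $\ell<r$, by the remark at the start of Section II. We construct a language in which the procedure reads a periodic passage as a string of zeros.

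**The language.** Let $y$ be the periodic sequence with period $10^{\rho-1}$. Choose a filler letter: $f=2$ if $a\ge3$, and $f=1$ if $a=2$.

For each of the $\rho$ words $v$ of length $r$ in $y$, define $\hat v$ as follows. If $a\ge3$, let $\hat v=v$. If $a=2$, let $\hat v$ be $v$ preceded and followed by the complements of the letters that precede and follow it in $y$.

Fix $\tau$ with $1/(2\rho)<\tau\le1/8$, and a large constant $T$. Put
$$w=e^{-\tau m^2/\beta},\qquad \Gamma=r+3,\qquad R=\lceil e^{\Gamma m^2/\beta}\rceil .$$
Let $G$ be the stationary concatenation of independent blocks. Each block is $f^r$ followed by one of these words:

- with probability $w$, a passage of $T$ consecutive letters of $y$, whose $(T-\ell)$th letter is $1$;
- with probability $1/R$, the word $0^R$;
- otherwise, one of the words $\hat v$, chosen uniformly.

This language is ergodic, and its mean block length is bounded in $m$. Call a window *legal* if it has positive probability. A path is legal if its windows are.

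**Transition costs.** Windows of $y$ occur only in a passage or at its borders. For $a\ge3$ this is clear. For $a=2$, such a window contains neither $11$ nor $0^\rho$, which excludes the surroundings of $0^R$. In $1^r\hat v1^r$, the two windows containing $v$ are excluded by the choice of the added letters. The next window on either side contains $11$ if the added letter is $1$, and $0^\rho$ if it is $0$. All the others contain $11$.

So each window of $y$ has probability at most $Cw$, while its first $r$ letters have probability at least $c$. The word $0^r$ occurs only within $0^R$. Every legal window has probability at least $c/R$. Consequently:

- a transition along a window of $y$ costs at least $\tau$;
- after $0^r$, a zero costs nothing and any other legal letter costs $\Gamma$;
- every legal transition costs at most $\Gamma$.

The graph of legal transitions is strongly connected, so $0^r$ can be reached from any context in at most $a^r$ steps.

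**Paths that avoid $0^r$.** Consider a stretch of $L$ positions on which $\theta$ follows $y$ and the noise is small. Suppose a legal path has no $r$ consecutive zeros there. We claim that its letters in the stretch, together with its windows lying inside the stretch, cost at least
$$\tau L-(r+1). \tag{8}$$

Extend the path legally in both directions. Call a maximal run of $f$'s *long* if its length is at least $r$. Legality has the following consequences.

- If $a\ge3$, every run of $f$'s is long, and two $1$'s separated only by zeros are at least $\rho$ apart.
- If $a=2$, every run of $1$'s is long or has length one, and two successive isolated $1$'s are at least $\rho$ apart.

Indeed, a violation would exhibit a word of length at most $r+1$ that does not occur in $G$. It follows that a window which meets no long run and contains no $0^\rho$ is a window of $y$.

Let the path have $e$ wrong letters in the stretch. A long run occupying $i$ positions of the stretch meets at most $i+r$ windows, and contains at least $i-\lceil i/\rho\rceil$ wrong letters. If the run lies wholly inside the stretch, this is at most four windows per wrong letter. Each of the at most two runs cut by an end exceeds that allowance by at most $r+4$.

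The word $0^\rho$ can occur in the stretch only when $a=2$. Its occurrences are then disjoint. Each lies in at most three windows and contains a wrong letter, which is not in a long run.

Thus at least $L-3r-8-4e$ of the $L-r$ windows are windows of $y$. The cost is at least
$$\tfrac12e+\tau(L-3r-8-4e),$$
and (8) follows because $\tau\le1/8$.

**The decision.** Let $T+r\le k\le N-\ell$. With probability at least $cw$, a passage has its $(T-\ell)$th letter at $k$, and the noise is small throughout it. Renumber its positions $1,\dots,T$. Then $k=T-\ell$, $\theta_k=1$, and the observations end at $T$. Let $\omega$ be a legal path with $\omega_k=1$.

Suppose first that no run of $r$ zeros in $\omega$ ends in $[1,k]$. By (8), the cost of $\omega$ on $[1,T]$ is at least $\tau(T-\ell)-r-1$. The path with the same past that goes to $0^r$ and stays there costs at most
$$a^r(\Gamma+\Delta^2/2)+\frac T{2\rho}+\frac12 .$$
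Since $\tau>1/(2\rho)$, this saves at least $1$ when $T$ is large.

Otherwise, let $j<k$ be the last position in $[1,k]$ at which such a run ends. The transition at $j+1$ costs $\Gamma$, and (8) applies to $[j+1,k]$. So the cost after $j$ is at least
$$\Gamma+\tau(k-j)-r-1=\tau(k-j)+2 .$$
Continuing with zeros instead costs at most
$$\frac{T-j}{2\rho}+\frac12\le\tau(k-j)+1 .$$

In both cases a path with $0$ at $k$ saves at least $1$. The decision is wrong, and so the error probability is at least $ce^{-\tau m^2/\beta}$. Letting $\tau$ decrease to $1/(2\rho)$ completes the proof of Theorem 1. ∎

## Section IV

## CHAINS OF UNRESTRICTED ORDER

Here $\beta=1$, and all estimates in Sections 4.1 and 4.2 are uniform in $r$. Write $p(x\mid\omega)=\prod_jp_{\omega_j}(x_j)$ and $q(x)=\sum_\omega Q(\omega)p(x\mid\omega)$.

We have $q(x)\ge Q(\theta)p(x\mid\theta)$. Also, $\mathbb E[-\log Q(\theta)]$ is a sum of $N$ conditional entropies. Therefore
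$$\mathbb E\log\frac{p(x\mid\theta)}{q(x)}\le N\log a. \tag{9}$$

Fix $0<\delta<1/2$, and put
$$L=(\tfrac12-\delta)m^2,\qquad V_k=\sum_{i\ne\theta_k}(L-\Lambda_k(i))_+ .$$
Each $\Lambda_k(i)$ has its mean at least $\delta m$ standard deviations above $L$. Hence $\mathbb E(V_k\mid\theta)=o(1)$.

### 4.1 THE SEQUENTIAL PROCEDURE

Let $\nu_k$ be the distribution that the model assigns to the $k$th letter, given $x_1,\dots,x_{k-1}$. The left side of (9) is the sum over $k$ of the expected divergences of $p_{\theta_k}$ from $\sum_i\nu_k(i)p_i$. Each divergence is nonnegative.

If $\nu_k(\theta_k)\le e^{-L}$, then
$$\frac{\sum_i\nu_k(i)p_i(x_k)}{p_{\theta_k}(x_k)}\le2e^{-L+V_k},$$
so the divergence is at least $L-1$ for large $m$. By (9), the average probability of this case is at most $(\log a)/(L-1)$.

If $\nu_k(\theta_k)>e^{-L}$, an error requires $\Lambda_k(i)<L$ for some $i\ne\theta_k$. The average error probability is therefore at most
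$$\frac{\log a}{L-1}+a\Phi(-\delta m).$$
Letting $\delta\to0$ gives the upper bound for $\ell=0$.

### 4.2 THE NON-SEQUENTIAL PROCEDURE

Let $\pi$ be the model's a posteriori distribution, and $\pi_k$ its $k$th marginal. Since $\sum_\omega\pi(\omega)\log(\pi(\omega)/Q(\omega))\ge0$,
$$\log\frac{p(x\mid\theta)}{q(x)}\ \ge\ \sum_k\sum_{i\ne\theta_k}\pi_k(i)\Lambda_k(i)\ \ge\ \sum_k\big[L(1-\pi_k(\theta_k))-V_k\big].$$
Together with (9), this gives
$$\frac1N\sum_k\mathbb E[1-\pi_k(\theta_k)]\le\frac{\log a+o(1)}L. \tag{10}$$

Markov's inequality would now lose a factor of two. To avoid this, condition on $\theta$ and on all observations except $x_k$. For $i\ne\theta_k$, the variable
$$Y_i=\log\frac{\pi_k(i)}{\pi_k(\theta_k)}$$
is either $-\infty$ or normal with standard deviation at least $m$.

Write $\Pr\{Y_i\ge0\}=\Phi(-z)$. The normal hazard rate at $u$ is at most $u_++1$. Hence, if $z\le\sqrt m$,
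$$\Pr\{Y_i\ge0\}\le\exp\Big((\sqrt m+2)\frac{\log m}m\Big)\Pr\{Y_i\ge\log m\}.$$
Whatever the value of $z$, we therefore have
$$\Pr\{0\le Y_i<\log m\}\le o(1)\Pr\{Y_i\ge\log m\}+\Phi(-\sqrt m).$$

An error implies $\max_iY_i\ge0$. The event $\max_iY_i\ge\log m$ implies $\pi_k(\theta_k)\le1/m$. Consequently
$$\Pr\{\hat\theta_k\ne\theta_k\}\le(1+o(1))\,\mathbb E[1-\pi_k(\theta_k)]+a\Phi(-\sqrt m).$$
Averaging, using (10) and letting $\delta\to0$ gives the upper bound for $\ell=\infty$.

### 4.3 A REPETITION JUST BEYOND THE REACH OF THE TABLE

Divide the sequence into frames of length $b$, and put $g=\lceil\sqrt b\,\rceil$. Each frame contains:

- a *marker* $1^g$;
- at most $b/g+2$ fixed zeros, placed so that every interval of $g$ positions other than a marker contains one;
- one *flag*;
- $b'=b-O(\sqrt b)$ *free* letters.

For the fixed zeros, it suffices to put one on each side of the marker and one at every $g$th position in between.

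Fix $0<\delta<1/2$. Choose the least $b$ for which $b'\log a\ge(1+\delta)m^2/2$. Then
$$b=(1+\delta+o(1))\frac{m^2}{2\log a}.$$
Choose an integer $K>2\Delta^2/\delta$, and put $r=Kb-1$.

Define two languages. Each repeats one word of $K$ frames forever, with a uniformly random shift.

- In $A$, the flags are $0$ and the free letters of the word are independent and uniform.
- In $B$, the flags are $1$ and the free letters are uniform subject to having sum $0$ modulo $a$.

Let $G=(1-\delta)A+\delta B$.

Any $r$ consecutive letters contain a complete marker and a flag. They therefore determine the position of the frames, and whether the language is $A$ or $B$.

In $A$, a window is exactly one period, so its free letters are independent. The table does not see the repetition. In $B$, the sum condition determines the next letter from the preceding $r$. Thus
$$Q=(1-\delta)\tilde A+\delta B,$$
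where $\tilde A$ has flags $0$, a uniform frame position, and a fresh uniform letter at every free position.

In particular, $Q$ is a finite mixture of periodic product distributions. There are $b$ from $\tilde A$, and finitely many individual sequences from $B$.

Let $\theta$ come from $A$. By the strong law of large numbers, the a posteriori distribution concentrates on those components whose divergence from $p(\cdot\mid\theta)$, per period, is least. We compare three kinds.

**Components of $\tilde A$.** At a free position of the component, the divergence is
$$\log a-\mathbb E\log\Big(1+\sum_{i\ne\theta_j}e^{-\Lambda_j(i)}\Big)\ge\log a-ae^{-m^2/8},$$
by (1) and $\log(1+u)\le\sqrt u$. The divergence per period is thus at least $K(1+\delta-o(1))m^2/2$.

**Sequences of $B$ with misplaced frames.** Each marker of the sequence covers a fixed zero of $\theta$, and each marker of $\theta$ covers a fixed zero of the sequence. There are at least two wrong letters per frame. The divergence per period is at least $Km^2$.

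**Sequences of $B$ with correctly placed frames.** One such sequence differs from $\theta$ only at the flags and at most one free letter per period. Its divergence per period is at most
$$(K+\Delta^2)m^2/2<K(1+\delta/2)m^2/2 .$$

For large $m$, the a posteriori probability of the third kind therefore tends to one, almost surely, as the number of observations grows. Every sequence of that kind has every flag wrong. For both $\ell=0$ and $\ell=\infty$, it follows that
$$E(r,\ell,1)\ge\frac{1-\delta}b .$$
Letting $m\to\infty$ and then $\delta\to0$ completes the proof of Theorem 2. ∎

## Section V

## CONCLUSIONS

For the normal densities of Section 1.2, at large separation and in the worst case over stationary languages, the following have been shown.

- The non-sequential Bayes procedure keeps the exponent of the simple rule with bigrams, and loses it at every higher fixed order. With trigrams, a binary chain of order three makes it exponentially worse than both the sequential procedure and the simple rule.
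- The sequential Bayes procedure keeps that exponent through order four, or through order five for two classes, and no further.
- Discounting the chain restores the exponent. The exact condition is $\beta\le2/(r+1)$ for the non-sequential procedure, and $\beta\rho\le4$ for the sequential one.
- With no restriction on the order, both undiscounted procedures have worst-case error asymptotic to $2\log a/m^2$.

The dependence of the worst language on $m$ is essential. For a fixed language and a fixed order, $M$ is bounded, and (6) gives an error probability of at most a constant times $e^{-m^2/8}$.

Two problems remain open:

- Determine the worst-case error when the order and a finite look-ahead both grow with $m$.
- Determine whether the constant in Theorem 2 is attained by ergodic languages.
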